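\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{$L^p$ and almost sure rates for stochastic gradient algorithms
under local strong convexity: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient algorithms and their averages are standard tools for
minimizing an expected loss over a Hilbert space. Godichon-Baggioni obtained
their $L^p$ and almost sure rates of convergence for objectives that are
strongly convex only near the minimizer. We give a short proof of all these
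rates, under weaker assumptions. The $L^p$ rates of the iterates come from one
scalar lemma applied twice. Their almost sure rate comes from a crude bound on a
hyperbolic cosine. Neither argument uses the Hessian, and there is no induction
on the order of the moments.
\end{abstract}

\section{Introduction}

Many statistical parameters, among them geometric quantiles and robust
regression coefficients, have the form
\[
m=\arg\min_{h\in H}G(h),\qquad G(h)=\E[g(X,h)],
\]
with $H$ a Hilbert space. They can be estimated online by the iterates $Z_n$ of
the algorithm of \citet{RM}, or by the averages $\overline Z_n$ of these iterates
\citep{Rup,PJ}. In such examples $G$ may grow only linearly at infinity. The
algorithm then contracts more and more weakly as it moves away from $m$, which is
the main obstacle to moment bounds.

\medskip

Almost sure rates in finite dimension are due to \citet{Pel98,Pel00}. For bounded
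gradients, non asymptotic bounds were given by \citet{Bach} and, for the
geometric median, by \citet{CCG} and \citet{GB16}. The result we are concerned
with is that of \citet{GB19}, cited below as [GB]. For steps of order
$n^{-\alpha}$ and gradients with moments of all orders, it states that
\[
\E\|Z_n-m\|^{2p}=O(n^{-p\alpha}),\qquad
\E\|\overline Z_n-m\|^{2p}=O(n^{-p}),
\]
and it gives almost sure rates under a weaker moment condition. Its proof of the
first bound rests on three separate expansions of moments. They produce two
coupled recursions, which are solved by a double induction on $p$ and $n$. Its
almost sure rate relies on a linearization and on a theorem about
operator-weighted martingales \citep[Theorem 6.1]{CGP}. Among later works,
\citet{GB21} gives explicit bounds in quadratic mean. \citet{GP} and \citet{ZHCX}
treat all moments in $\mathbb R^d$ with Lyapunov functions of exponential growth.
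When $G$ grows linearly they need exponential moments of the noise, so their
results do not contain those of [GB].

\medskip

Our purpose is to prove the four theorems of [GB] by a much shorter route. With
$r_n=\|Z_n-m\|$, the key step (Lemma \ref{lem:tail}) is the implication
\[
\E\big[r_n^{2p}\ind_{r_n>n^s}\big]=O(n^{-\kappa})
\quad\Longrightarrow\quad
\E\big[r_n^{2p}\big]=O(n^{-\kappa}),
\]
valid for $0\le s<1-\alpha$ and $0\le\kappa\le p\alpha-s$. We use it once at order
$2p+2$ with $s>0$, and once at order $2p$ with $s=0$. Truncating at a growing
radius and passing through the moment of order $2p+2$ are ideas of \citet{CCG}
and \citet{GB16}, also used in [GB]. The simplification has two sources. First,
the term of order $2p-2$ is absorbed in the drift, as is customary for strongly
convex objectives, and this uncouples the recursions. Second, truncation at
radius one replaces the linearization, so that a single lemma does both jobs.

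For the almost sure rate we use the hyperbolic cosine of a norm, a device
borrowed from the martingale inequalities of \citet{Pin}. We apply it directly to
the rescaled iterates, and only have to show that its mean, on a suitable event,
grows polynomially. Our treatment of consistency and our decomposition of the
averages are the classical ones, as in [GB]. Apart from textbook facts, the only
result used without proof is the Robbins--Siegmund theorem.

\medskip

Section \ref{sec:frame} sets out the assumptions and the algorithms, and
Section \ref{sec:app} gives an example. The theorems are stated in
Section \ref{sec:rates}, with the same numbers as in [GB], and proved in
Section \ref{sec:proofs}. The Appendix contains two routine verifications and the
statement of the Robbins--Siegmund theorem.

\section{The algorithms and assumptions}\label{sec:frame}

\subsection{Assumptions and framework}

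Throughout, $H$ is a separable real Hilbert space, $m\in H$, and
$\alpha\in(1/2,1)$ is the exponent of the steps. As in [GB], the stochastic
gradient is unbiased:
\[
\Phi(h):=\nabla G(h)=\E[\nabla_hg(X,h)].
\]
We work with three conditions. In the second one, $q\ge1$ is a real number.
\begin{itemize}
\item[\textbf{(H1)}] For some $c>0$ and all $h\in H$,
\[
\langle\Phi(h),h-m\rangle\ge c\,\frac{\|h-m\|^2}{\max(1,\|h-m\|)}.
\]
\item[\textbf{(H2$_q$)}] For some $L_q$ and all $h\in H$,
\[
\E\|\nabla_hg(X,h)\|^{2q}\le L_q\big(1+\|h-m\|^{2q}\big).
\]
\item[\textbf{(H3)}] For some bounded linear operator $\Gamma$, some
$\beta\in(1/\alpha,2]$, some $C$ and all $h$ near $m$,
\[
\|\Phi(h)-\Gamma(h-m)\|\le C\|h-m\|^\beta .
\]
\end{itemize}
By Jensen's inequality, (H2$_q$) implies (H2$_{q'}$) for $1\le q'\le q$.
Condition (H3) is needed only for the averages.

\medskip

For comparison, [GB] takes $G$ convex and makes the following assumptions.
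\begin{itemize}
\item[\textbf{(A1)}] The loss $g$ is almost everywhere differentiable in $h$, $G$
is differentiable, and $\Phi(m)=0$.
\item[\textbf{(A2)}] $G$ is almost everywhere twice continuously differentiable,
with a Hessian $\Gamma_h$ whose operator norm is bounded on balls.
\item[\textbf{(A3)}] For $\|h-m\|<\epsilon$, the operator $\Gamma_h$ has a basis of
eigenvectors, with eigenvalues at least $\lambda_{\min}/2>0$.
\item[\textbf{(A4)}] $\|\Phi(h)-\Gamma_m(h-m)\|\le C\|h-m\|^2$ near $m$.
\item[\textbf{(A5)}] $\|\nabla_hg(X,h)\|\le f(X,h)+C\|h-m\|$, where
$\sup_h\E[f(X,h)^{2q}]$ is finite for $q=1$ in \textbf{(A5a)}, for $q=1+\eta$ in
\textbf{(A5$\eta$)}, and for every integer $q$ in \textbf{(A5b)}.
\end{itemize}
It also allows some variants. Assumption \textbf{(A3')} includes the bound
$\langle\Phi(h),h-m\rangle\ge\min(c_1,c_2/A)\|h-m\|^2$ on every ball
$\mathcal B(m,A)$, with $c_1,c_2>0$. Assumption \textbf{(A4')} is (A4) with an
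exponent $\beta\in(1,2]$, and comes with the restriction $\alpha>1/\beta$ for the
averages. Finally, \textbf{(A5a')} is (H2$_1$), and \textbf{(A5b')} is (H2$_q$) for
every integer $q$.

\subsection{The algorithms}

Take independent copies $X_1,X_2,\dots$ of $X$ and a bounded starting point $Z_1$
independent of $(X_n)_{n\ge2}$. With $\gamma_n=c_\gamma n^{-\alpha}$ and
$c_\gamma>0$, set
\[
Z_{n+1}=Z_n-\gamma_nU_{n+1},\qquad U_{n+1}=\nabla_hg(X_{n+1},Z_n),\qquad
\overline Z_n=\frac1n\sum_{k=1}^nZ_k .
\]
We write $\E_n$ for the conditional expectation given
$\F_n=\sigma(Z_1,X_2,\dots,X_n)$, so that $\E_n[U_{n+1}]=\Phi(Z_n)$.

\subsection{Some convexity properties}

The next two propositions are proved in Appendix \ref{app:prop}. The first shows
that our framework contains that of [GB].

\begin{prop}\label{prop:compare}
Let $G$ be convex and satisfy (A1) and (A2). Each of (A3) and (A3') implies (H1).
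Assumption (A5) with exponent $q$ implies (H2$_q$). Assumption (A4) implies (H3),
and so does (A4') when $\alpha>1/\beta$.
\end{prop}

The second one is used for the averages.

\begin{prop}\label{prop:global}
Under (H1), (H2$_1$) and (H3), we have $\|\Gamma v\|\ge c\|v\|$ for all $v\in H$,
and the inequality in (H3) extends to all $h\in H$ with a larger constant.
\end{prop}

\section{An application}\label{sec:app}

By Proposition \ref{prop:compare}, every model that satisfies the assumptions of
[GB] is covered here. Doing without the Hessian can also remove a hypothesis.

\medskip

\noindent\textbf{Estimating generalized means.} Let $1<\rho<2$, let $X$ be
$H$-valued with moments of all orders, and let $m$ minimize $G$ for
$g(x,h)=\|x-h\|^\rho/\rho$. Since
$\|\nabla_hg(x,h)\|\le1+\|x-m\|+\|h-m\|$, condition (H2$_q$) holds for all $q$. For
a unit vector $u$, the function $t\mapsto\langle\nabla_hg(x,m+tu),u\rangle$ is
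continuous. Except at one point at most, it has a derivative, which is at least
$(\rho-1)\|m+tu-x\|^{\rho-2}$. Integrating in $t$ and in $x$ gives (H1) with
\[
c=(\rho-1)\,\E\big[(1+\|X-m\|)^{\rho-2}\big].
\]
The rates below for $Z_n$ thus hold without the bounds on negative moments of
$\|X-h\|$ that [GB] assumes in this example.

\section{Rates of convergence}\label{sec:rates}

In view of Proposition \ref{prop:compare}, each theorem of this section implies
the theorem of [GB] with the same number, together with its variants.

\subsection{Almost sure rates of convergence}

We begin with consistency.

\begin{theo}\label{th:cons}
Under (H1) and (H2$_1$), both $Z_n$ and $\overline Z_n$ tend to $m$ almost surely.
\end{theo}

The rates require a slightly higher moment. With $q=1+\eta$, the condition below
is the condition $\eta>1/\alpha-1$ of [GB].

\begin{theo}\label{th:as}
Under (H1) and (H2$_q$) for some real $q>1/\alpha$,
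\[
\|Z_n-m\|^2=O\Big(\frac{\ln n}{n^\alpha}\Big)\quad a.s.
\]
If (H3) holds as well, then for each $\delta>0$,
\[
\|\overline Z_n-m\|^2=o\Big(\frac{(\ln n)^{1+\delta}}{n}\Big)\quad a.s.
\]
\end{theo}

\subsection{$L^p$ rates of convergence}

Let $p\ge1$ be an integer. Under (A5b) or (A5b'), the moment conditions of the
next two theorems are met for every $p$.

\begin{theo}\label{th:lp}
Under (H1) and (H2$_q$) for some integer $q>p+1+\frac{p\alpha}{2(1-\alpha)}$, there
is a constant $K_p$ with
\[
\E\|Z_n-m\|^{2p}\le K_p\,n^{-p\alpha}\qquad(n\ge1).
\]
\end{theo}

\begin{theo}\label{th:lpav}
Under (H1), (H3) and (H2$_q$) for some integer $q>2p+1+\frac{p\alpha}{1-\alpha}$,
there is a constant $K_p'$ with
\[
\E\|\overline Z_n-m\|^{2p}\le K_p'\,n^{-p}\qquad(n\ge1).
\]
\end{theo}

\begin{rmq}
Remark 4.2 of [GB] announces the bound of Theorem \ref{th:lp} when $q>2p+2$ and
$q>(p+2)\alpha/(1-\alpha)$. The mean of these two inequalities implies our
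condition on $q$, so this refinement is also covered.
\end{rmq}

\section{Proofs}\label{sec:proofs}

We write $r_n=\|Z_n-m\|$. The letter $C$ stands for deterministic positive
constants that do not depend on $n$ and may change from line to line.

\subsection{An expansion and a decomposition}

We need two second order inequalities. They both follow from the known inequality
\eqref{eq:binom} \citep[see for instance][Lemma A.1]{Wu}, whose proof we include.
By convention $0^0=1$ and $(\sinh 0)/0=1$.

\begin{lem}\label{lem:taylor}
For each integer $p\ge1$ there is a constant $C_p$ such that, for all $x,v\in H$,
\begin{equation}\label{eq:power}
\|x+v\|^{2p}\le\|x\|^{2p}+2p\|x\|^{2p-2}\langle x,v\rangle
+C_p\big(\|x\|^{2p-2}\|v\|^2+\|v\|^{2p}\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:cosh}
\ind_{\|v\|\le1}\cosh\|x+v\|\le\big(1+2\|v\|^2\big)\cosh\|x\|
+\frac{\sinh\|x\|}{\|x\|}\langle x,v\rangle .
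\end{equation}
\end{lem}

\begin{proof}
Put $a=\|x\|$ and $b=\|v\|$. Expand $(a^2+2\langle x,v\rangle+b^2)^p$, set aside the
terms $a^{2p}$ and $2pa^{2p-2}\langle x,v\rangle$, and use
$|\langle x,v\rangle|\le ab$ in all the others. This gives
\begin{equation}\label{eq:binom}
\|x+v\|^{2p}-a^{2p}-2pa^{2p-2}\langle x,v\rangle
\le(a+b)^{2p}-a^{2p}-2pa^{2p-1}b .
\end{equation}
By Taylor's formula the right side is at most $p(2p-1)(a+b)^{2p-2}b^2$, whence
\eqref{eq:power}.

Now divide \eqref{eq:binom} by $(2p)!$ and sum over $p\ge1$. The right side becomes
\[
\cosh(a+b)-\cosh a-b\sinh a\le\tfrac12b^2\cosh(a+b)\le\tfrac12b^2e^b\cosh a ,
\]
which proves \eqref{eq:cosh} for $b\le1$. For $b>1$, the right side of
\eqref{eq:cosh} is at least $(1+2b^2-b)\cosh a\ge0$.
\end{proof}

For the averages we use the usual summation by parts \citep{Pel00}. Assume (H1),
(H2$_1$) and (H3), and let
\[
\xi_{k+1}=\Phi(Z_k)-U_{k+1},\qquad M_n=\sum_{k=1}^n\xi_{k+1},\qquad
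\Delta_k=\Phi(Z_k)-\Gamma(Z_k-m).
\]
Summing the identities
$\Gamma(Z_k-m)=\xi_{k+1}+(Z_k-Z_{k+1})/\gamma_k-\Delta_k$, we get
\[
n\Gamma(\overline Z_n-m)=M_n-\frac{n^\alpha}{c_\gamma}(Z_{n+1}-m)
+\sum_{k=1}^n\frac{k^\alpha-(k-1)^\alpha}{c_\gamma}(Z_k-m)-\sum_{k=1}^n\Delta_k .
\]
Since $0\le k^\alpha-(k-1)^\alpha\le k^{\alpha-1}$, Proposition \ref{prop:global}
yields
\begin{equation}\label{eq:abel}
n\|\overline Z_n-m\|\le C\big(\|M_n\|+R_n\big),\qquad
R_n:=n^\alpha r_{n+1}+\sum_{k=1}^n\big(k^{\alpha-1}r_k+r_k^\beta\big).
\end{equation}
If each $r_k$ is replaced by $k^{-\alpha/2}$, the remainder $R_n$ is at most
\begin{equation}\label{eq:theta}
n^{\alpha/2}+\sum_{k=1}^n\big(k^{\alpha/2-1}+k^{-\alpha\beta/2}\big)=O(n^\theta),
\qquad\theta:=\max\Big(\frac\alpha2,\,1-\frac{\alpha\beta}2\Big)<\frac12 .
\end{equation}

\subsection{Proofs of Theorems \ref{th:cons} and \ref{th:as}}

\begin{proof}[Proof of Theorem \ref{th:cons}]
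Expanding the square and using (H1) and (H2$_1$),
\[
\E_n[r_{n+1}^2]\le(1+L_1\gamma_n^2)r_n^2+L_1\gamma_n^2-2c\gamma_n\min(r_n^2,r_n).
\]
By Theorem \ref{th:rs}, almost surely $r_n$ converges and
$\sum\gamma_n\min(r_n^2,r_n)<\infty$. As $\sum\gamma_n=\infty$, the limit is $0$.
Ces\`aro's lemma then gives $\overline Z_n\to m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:as}]
\textbf{Rate of the iterates.} For $n\ge2$, let
\[
\ell_n=\sqrt{n^\alpha\ln n},\qquad W_n=\ell_n(Z_n-m),\qquad y_n=\|W_n\| .
\]
We have to show that $y_n=O(\ln n)$ almost surely. The increment of $W_n$ is
\[
V_n:=W_{n+1}-W_n=\nu_nW_n-\ell_{n+1}\gamma_nU_{n+1},\qquad
0\le\nu_n:=\frac{\ell_{n+1}}{\ell_n}-1=O(1/n)=o(\gamma_n).
\]
On $\{r_n\le1\}$ we have $\|V_n\|\le C\sqrt{\gamma_n\ln n}\,(1+\|U_{n+1}\|)$, and
(H1) gives $\E_n\langle W_n,V_n\rangle\le(\nu_n-c\gamma_n)y_n^2$. Hence there are
constants $B$ and $n_0\ge2$ such that, for $n\ge n_0$ and on $\{r_n\le1\}$,
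\begin{equation}\label{eq:incr}
\E_n\langle W_n,V_n\rangle\le-\frac c2\gamma_ny_n^2,\qquad
\E_n\|V_n\|^{2q}\le(B\gamma_n\ln n)^q .
\end{equation}
Let $A_n=\{r_n\le1,\ \|V_n\|\le1\}\in\F_{n+1}$. By Markov's inequality,
$\mathbb P(r_n\le1,\ \|V_n\|>1)\le(B\gamma_n\ln n)^q$, which is summable because
$q\alpha>1$. By the Borel--Cantelli lemma and Theorem \ref{th:cons}, almost surely
$A_n$ occurs for all large $n$.

For $n\ge n_0$, inequalities \eqref{eq:cosh} and \eqref{eq:incr}, with Jensen's
inequality, show that on $\{r_n\le1\}$
\[
\E_n[\ind_{A_n}\cosh y_{n+1}]\le\cosh y_n
+\gamma_n\Big(2B\ln n-\frac c2\,y_n\tanh y_n\Big)\cosh y_n .
\]
For a large enough constant $K$, the last term is negative whenever
$y_n\ge K\ln n$. When $y_n<K\ln n$, it is at most
$2B\gamma_n(\ln n)\,n^K\le Cn^K$. Therefore
\begin{equation}\label{eq:poly}
\E_n[\ind_{A_n}\cosh y_{n+1}]\le\cosh y_n+Cn^K .
\end{equation}
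This also holds on $\{r_n>1\}$, where the left side vanishes.

Fix $N\ge n_0$. For $n>N$, let $I_n$ be the indicator of
$A_N\cap\dots\cap A_{n-1}\in\F_n$. On $A_N$ we have $y_{N+1}\le\ell_N+1$. So,
multiplying \eqref{eq:poly} by $I_n$, taking expectations and summing, we obtain
\[
\E[I_n\cosh y_n]=O(n^{K+1}).
\]
It follows that $\sum_{n>N} n^{-K-3}I_n\cosh y_n$ is almost surely finite. Thus,
almost surely on $\bigcap_{n\ge N}A_n$, we have $y_n\le(K+3)\ln n$ for all large
$n$. The union of these events over $N$ has probability one, and the first claim
follows.

\medskip

\noindent\textbf{Rate of the averages.} The first claim and \eqref{eq:theta} give
$R_n=O(n^\theta\ln n)=o(\sqrt n)$ almost surely. Let
$b_n=n(\ln n)^{1+\delta/2}$. Since $M_{n-1}$ is $\F_n$-measurable and
$\E_n[\xi_{n+1}]=0$, we have for $n\ge3$
\[
\E_n\Big[\frac{\|M_n\|^2}{b_n}\Big]\le\frac{\|M_{n-1}\|^2}{b_{n-1}}
+\frac{L_1(1+r_n^2)}{b_n}.
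\]
The last term is almost surely summable, so $\|M_n\|^2=O(b_n)$ almost surely by
Theorem \ref{th:rs}. The second claim now follows from \eqref{eq:abel}.
\end{proof}

\subsection{Proof of Theorem \ref{th:lp}}

The first lemma is a recursion in which no moment of lower order appears as a
source term.

\begin{lem}\label{lem:step}
Let $p\ge1$ be an integer. Under (H1) and (H2$_p$), for all $n\ge1$,
\begin{equation}\label{eq:step}
\E[r_{n+1}^{2p}]\le(1+C\gamma_n^2)\,\E[r_n^{2p}]
-c\gamma_n\,\E\Big[\frac{r_n^{2p}}{\max(1,r_n)}\Big]+C\gamma_n^{p+1}.
\end{equation}
In particular, $\sup_n\E[r_n^{2p}]<\infty$.
\end{lem}

\begin{proof}
Inequality \eqref{eq:power} with $x=Z_n-m$ and $v=-\gamma_nU_{n+1}$ gives, for some
constant $D$,
\[
\E_n[r_{n+1}^{2p}]\le r_n^{2p}-2pc\gamma_n\frac{r_n^{2p}}{\max(1,r_n)}
+D\gamma_n^2\big(r_n^{2p-2}+r_n^{2p}\big)+D\gamma_n^{2p}\big(1+r_n^{2p}\big).
\]
Since $2p\ge p+1\ge2$, the only term that is not of the required form is
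$D\gamma_n^2r_n^{2p-2}$. It is at most
\[
\begin{cases}
D\gamma_n^2r_n^{2p}&\text{if }r_n>1,\\
c\gamma_nr_n^{2p}&\text{if }D\gamma_n/c\le r_n^2\le1,\\
D(D/c)^{p-1}\gamma_n^{p+1}&\text{if }r_n^2<D\gamma_n/c .
\end{cases}
\]
In the second case it is absorbed by the drift, because $2p-1\ge1$. Taking
expectations gives \eqref{eq:step}; they are finite by induction on $n$, as $Z_1$
is bounded. For the last claim, drop the negative term and use
$\sum\gamma_n^2<\infty$.
\end{proof}

The second lemma turns a bound outside a ball into a bound on the whole moment.
The end of its proof is the classical argument of \citet{Chung}.

\begin{lem}\label{lem:tail}
Let $p\ge1$ be an integer, $0\le s<1-\alpha$ and $0\le\kappa\le p\alpha-s$. Under
(H1) and (H2$_p$),
\[
\E\big[r_n^{2p}\ind_{r_n>n^s}\big]=O(n^{-\kappa})
\quad\Longrightarrow\quad\E[r_n^{2p}]=O(n^{-\kappa}).
\]
\end{lem}

\begin{proof}
Let $u_n=\E[r_n^{2p}]$, $t_n=\E[r_n^{2p}\ind_{r_n>n^s}]$ and
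$a_n=c\gamma_nn^{-s}/3$. On $\{r_n\le n^s\}$ we have $\max(1,r_n)\le n^s$, so
\eqref{eq:step} gives
\[
u_{n+1}\le(1+C\gamma_n^2)u_n-3a_n(u_n-t_n)+C\gamma_n^{p+1}.
\]
Both $a_nt_n$ and $\gamma_n^{p+1}$ are $O(a_nn^{-\kappa})$. Moreover $a_n\to0$,
$na_n\to\infty$ and $n\gamma_n^2\to0$. Hence there are $N$ and $K$ such that, for
$n\ge N$,
\[
u_{n+1}\le(1-2a_n)u_n+Ka_nn^{-\kappa},\qquad\kappa/n\le a_n\le1/2 .
\]
Enlarge $K$ so that $u_N\le KN^{-\kappa}$. If $u_n\le Kn^{-\kappa}$ for some
$n\ge N$, then
\[
u_{n+1}\le K(1-a_n)n^{-\kappa}\le K(1-\kappa/n)n^{-\kappa}\le K(n+1)^{-\kappa}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lp}]
Let $s=\frac{p\alpha}{2(q-p-1)}$, so that $0<s<1-\alpha<\alpha$. By
Lemma \ref{lem:step}, $\E[r_n^{2q}]$ is bounded, and so
\[
\E\big[r_n^{2p+2}\ind_{r_n>n^s}\big]\le n^{-2s(q-p-1)}\,\E[r_n^{2q}]
=O(n^{-p\alpha}).
\]
Since $p\alpha\le(p+1)\alpha-s$, Lemma \ref{lem:tail} applies with $p+1$ in place of
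$p$ and $\kappa=p\alpha$. It gives
\[
\E\big[r_n^{2p}\ind_{r_n>1}\big]\le\E[r_n^{2p+2}]=O(n^{-p\alpha}).
\]
Applying Lemma \ref{lem:tail} again, now with $p$, $s=0$ and $\kappa=p\alpha$, we
get $\E[r_n^{2p}]=O(n^{-p\alpha})$. Each of these moments is finite, so the bound
holds for all $n\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lpav}}

\begin{proof}[Proof of Theorem \ref{th:lpav}]
Theorem \ref{th:lp}, with $2p$ in place of $p$, gives
$\|r_k\|_{L^{4p}}\le Ck^{-\alpha/2}$. As $\beta\le2$, we deduce that
$\|r_k\|_{L^{2p}}\le Ck^{-\alpha/2}$ and
$\|r_k^\beta\|_{L^{2p}}\le Ck^{-\alpha\beta/2}$. By Minkowski's inequality and
\eqref{eq:theta}, $\|R_n\|_{L^{2p}}\le C\sqrt n$.

By \eqref{eq:abel}, it remains to show that $w_n:=1+\E\|M_n\|^{2p}$ is $O(n^p)$.
Condition (H2$_p$) and Lemma \ref{lem:step} give
$\sup_n\E\|\xi_{n+1}\|^{2p}<\infty$. Apply \eqref{eq:power} with $x=M_{n-1}$ and
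$v=\xi_{n+1}$. The linear term has mean zero, so H\"older's inequality yields
\[
w_n\le w_{n-1}+Cw_{n-1}^{1-1/p}\le\big(w_{n-1}^{1/p}+C\big)^p .
\]
Since $w_0=1$, we conclude that $w_n\le(1+Cn)^p$.
\end{proof}

\appendix

\section{Proofs of Propositions \ref{prop:compare} and \ref{prop:global}}
\label{app:prop}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
For a unit vector $u$, let $\psi(t)=\langle\Phi(m+tu),u\rangle$. This function
vanishes at $0$, and it is nondecreasing because $G$ is convex. Under (A3),
$\psi'(t)=\langle\Gamma_{m+tu}u,u\rangle\ge\lambda_{\min}/2$ for $0\le t<\epsilon$.
Hence $\psi(t)\ge\frac12\lambda_{\min}\min(t,\epsilon)$ for all $t\ge0$.
Multiplying by $t$ gives (H1) with $c=\frac12\lambda_{\min}\min(1,\epsilon)$. Under
(A3'), we get (H1) by taking $A=2\|h-m\|$.

Raising the bound in (A5) to the power $2q$ and taking expectations gives
(H2$_q$). Finally, the operator $\Gamma=\Gamma_m$ is bounded by (A2). Thus (A4) is
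(H3) with $\beta=2>1/\alpha$, and (A4') is (H3) as soon as $\alpha>1/\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
For a unit vector $u$ and small $t>0$, (H1) and (H3) give
\[
ct^2\le\langle\Phi(m+tu),tu\rangle\le t^2\|\Gamma u\|+Ct^{1+\beta}.
\]
As $\beta>1$, dividing by $t^2$ and letting $t\to0$ shows that $\|\Gamma u\|\ge c$.
Next, (H2$_1$) gives $\|\Phi(h)-\Gamma(h-m)\|\le C(1+\|h-m\|)$ for all $h$. Outside
a ball centered at $m$, this is at most a constant times $\|h-m\|^\beta$.
\end{proof}

\section{A useful existing result}

\begin{theo}[\citealp{RS}]\label{th:rs}
Consider four sequences $(Y_n)$, $(a_n)$, $(b_n)$, $(d_n)$ of finite nonnegative
random variables, adapted to a filtration $(\F_n)$ and satisfying
\[
\E[Y_{n+1}\mid\F_n]\le(1+a_n)Y_n+b_n-d_n .
\]
If $\sum a_n$ and $\sum b_n$ are almost surely finite, then almost surely $Y_n$ has
a finite limit and $\sum d_n<\infty$.
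\end{theo}

\end{document}
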